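\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coroll}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tb}{\mathbb{T}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Ot}{\tilde{\mathcal{O}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{\mathrm{H}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\Sch}{\mathsf{S}}

\title{Annealing without reversibility or mixing:\\ a Green--Kubo bound and its optimal schedule}
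\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Annealing is often run with non-reversible samplers such as underdamped Langevin dynamics, but its quantitative guarantees rely on reversibility, convexity or some form of mixing. We show that one equilibrium quantity suffices. Let $(\pi_\tau)_{\tau\in[0,1]}$ be a path of positive densities with finite Fisher information, and let each $\pi_\tau$ be preserved by an arbitrary Markov process. Let $\Gc$ be the integral over $\tau$ of the largest rescaled equilibrium variance of a time average of the single observable $\partial_\tau\log\pi_\tau$. We give a random schedule of mean duration at most $T$, the same for all paths and dynamics, which takes $\pi_0$ to within squared Hellinger distance $\mathcal{O}(\Gc\log^2T/T)$ of $\pi_1$. The same bound controls the annealed importance sampling weight. Among schedules chosen independently of the instance, this rate is optimal in the worst case, including the logarithm. Deterministic schedules can fail even for one-dimensional underdamped dynamics at low friction. As an application, given sufficiently $L^2$-accurate scores, discretized underdamped annealing samples the Gaussian smoothing of any distribution with finite second moment to total variation $\epsilon$ in $\Ot(d^2\epsilon^{-4})$ expected steps. No convexity or Lipschitz assumption is needed.
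\end{abstract}

\section{Introduction}
This article concerns annealed sampling. One is given a path $(\pi_\tau)_{\tau\in[0,1]}$ from a simple law $\pi_0$ to a target $\pi_1$ and, for each $\tau$, a Markov process that preserves $\pi_\tau$. The sampler starts from $\pi_0$ and runs these processes while $\tau$ increases. Our guiding example is the underdamped Langevin dynamics
\begin{equation}\label{eq:uld}
\dd X_t=V_t\,\dd t,\qquad \dd V_t=\{-\gamma_\tau V_t-\nabla\Psi_\tau(X_t)\}\,\dd t+\sqrt{2\gamma_\tau}\,\dd W_t,\tag{ULD}
\end{equation}
which preserves $\pi_\tau\propto e^{-\Psi_\tau(x)-|v|^2/2}$.

For overdamped Langevin dynamics, \citet{GTC} bounded the Kullback--Leibler error after time $T$ by $\Ac/(4T)$, where $\Ac$ is the Wasserstein action of the path. \citet{NFH} proved a counterpart for \eqref{eq:uld} with convex smooth potentials and high friction.\footnote{Their parameter $\tau$ runs in the opposite direction.} They motivate it by the expectation that a dynamics which is faster for a fixed target should also be faster for a moving one. We ask in which sense this holds for an \emph{arbitrary} dynamics.

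\paragraph{Mixing versus averaging}
A dynamics can be fast because it mixes quickly, but this usually fails on the multimodal targets for which annealing is used. It can also be fast because its time averages, started in equilibrium, have small variance. For annealing, the relevant observable is $f_\tau=\partial_\tau\log\pi_\tau$. With $Z^\tau$ the stationary process at level $\tau$, set
\begin{equation}\label{eq:G}
\sigma_\tau^2=\max\bigg\{\E f_\tau(Z_0^\tau)^2,\ \sup_{1\le t\le T}\frac1t\,\E\Big(\int_{[0,t)}f_\tau(Z^\tau_u)\,\dd u\Big)^2\bigg\},\qquad \Gc=\int_0^1\sigma_\tau^2\,\dd\tau .
\end{equation}
We call $\Gc$ the \emph{Green--Kubo action}. Slow modes that are uncorrelated with $f_\tau$ do not contribute to it. Linear response theory predicts that slow annealing dissipates an amount of order $\Gc/T$ \citep{SC}. That prediction presupposes that the process relaxes much faster than $\tau$ moves, which is the assumption we want to avoid.

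\paragraph{A case for random holding times}
Without fast relaxation the prediction can fail. A non-reversible process may average well because it oscillates, and a moving target can resonate with the oscillation. Our remedy is to hold $\tau$ fixed at random levels for random durations, giving each dyadic range of durations an equal share of the time budget. The durations then have a truncated Cauchy tail.

\paragraph{Contributions.}
The two main results determine the worst-case annealing error in terms of $\Gc$ up to a universal constant.

\begin{theorem}[upper bound, informal, see Theorem~\ref{thm:main}]
There is a random schedule of mean duration at most $T$ with the following property. For every path of positive densities with finite Fisher information and every family of Markov processes preserving it, the sampler started from $\pi_0$ satisfies
\[
\TV(\mathrm{output},\pi_1)\lesssim \log T\,\sqrt{\Gc/T}.
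\]
The relative $L^1$ error of the associated estimate of the normalizing constant obeys the same bound.
\end{theorem}

\begin{theorem}[lower bound, informal, see Theorem~\ref{thm:lower}]
For every random schedule of mean duration at most $T$ and every $G>0$, there is an instance with $\Gc\le G$ on which the error is $\gtrsim\min\{1,\log T\sqrt{G/T}\}$. If the holding times are bounded by a constant, the worst-case error decays no faster than $T^{-1/4}$.
\end{theorem}

Thus a dynamics that estimates one expectation efficiently in equilibrium also samples efficiently from a cold start. The upper bound covers diffusions, lifted and Metropolized chains, piecewise deterministic processes and measure-preserving flows. It needs no hypocoercivity, and not even ergodicity.

For \eqref{eq:uld} we bound $\Gc$ for every friction, without any bound on the Hessian (Theorem~\ref{thm:uld}). We then analyze the exponential Euler scheme of \citet{NFH} on our schedule (Theorem~\ref{thm:disc}). This removes convexity from their analysis. On the Gaussian convolution path it also removes all smoothness assumptions on the target.

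\paragraph{Organization of the Article}
Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:notation} fixes the setting. Section~\ref{sec:exact} treats exact dynamics and Section~\ref{sec:disc} the discretization of \eqref{eq:uld}. Section~\ref{sec:conclusion} lists limitations. The proofs are in the appendices.

\section{Related Work}\label{sec:related}
\paragraph{Annealing and the action}
The Girsanov argument of \citet{GTC} was extended to diffusion paths by \citet{CAD} and to normalizing constants by \citet{GTC2}. The closest result to ours is due to \citet{He}. For \emph{reversible} chains on a finite state space, they bound the error by an action defined through the Dirichlet form. \citet{HMRW} analyze annealing under weak Poincar\'e inequalities, which constrain all observables.

\paragraph{Thermodynamic length}
The time-integrated autocovariance of $f_\tau$ is the friction coefficient of \citet{SC}. The recent preprint \citet{Dense} proves a central limit theorem for annealed importance sampling \citep{Neal}, whose variance is an integral of local asymptotic variances. These statements are asymptotic, whereas Theorem~\ref{thm:main} holds at every $T\ge2$.

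\paragraph{Randomized evolution times}
Random durations are a known cure for resonance in Hamiltonian Monte Carlo \citep{BSS}. In quantum computing they are used to follow a path of eigenvectors, at a cost governed by a spectral gap \citep{BKS,CR}. Representing a probability density by its square root is standard there \citep{SBBK}. See \citet{AFGG} for adiabatic theorems for contractions.

\paragraph{Putting the present article into context}
We borrow the square-root representation and the Poisson clock from these works. Our dyadic decomposition of $f_\tau$ is of the kind used in central limit theory for non-reversible chains \citep{MW,PU}. The bound for \eqref{eq:uld} uses the forward--backward martingales of \citet{LZ}; see \citet{YWZ} for a recent use with this process. To our knowledge, the heavy-tailed schedule, the bound in terms of $\Gc$ for non-reversible dynamics, and the matching lower bound are new.

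\section{Notation and Assumptions}\label{sec:notation}
\paragraph{Notation}
We write $\langle\cdot,\cdot\rangle_\tau$ and $\|\cdot\|_\tau$ for the inner product and norm of $L^2(\pi_\tau)$, with the Frobenius norm on matrices. We set $\TV(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$ and $\Hel^2(\mu,\nu)=\int(\sqrt{\dd\mu}-\sqrt{\dd\nu})^2$, so that $\TV\le\Hel$. The symbol $\lesssim$ hides universal constants and $\Ot$ hides logarithmic factors.

The time set $\Tb$ is $[0,\infty)$ or $\{0,1,2,\dots\}$. Time integrals, including the one in \eqref{eq:G}, and the law $\mathrm{Unif}[0,t)$ refer to Lebesgue or counting measure accordingly.

\begin{assumption}[Path]\label{ass:path}
On a standard Borel space with a $\sigma$-finite measure $\lambda$, we have $\pi_\tau=p_\tau\lambda$ with $p_\tau(z)>0$ jointly measurable. The curve $\xi_\tau=\sqrt{p_\tau}$ is absolutely continuous in $L^2(\lambda)$. With $f_\tau=2\dot\xi_\tau/\xi_\tau$, the Fisher information $\Fc=\int_0^1\|f_\tau\|_\tau^2\,\dd\tau$ is finite.
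\end{assumption}
Since $\xi_\tau$ is a unit vector, $f_\tau$ has mean zero under $\pi_\tau$.

\begin{assumption}[Dynamics]\label{ass:dyn}
For each $\tau$, $(Z^\tau_t)_{t\in\Tb}$ is a Markov process with measurable paths. Its transition kernels $P_t^\tau(z,\cdot)$ are jointly measurable in $(\tau,t,z)$ and satisfy $\pi_\tau P^\tau_t=\pi_\tau$.
\end{assumption}

A \emph{schedule} $\Sch$ is a finite, possibly random, list of \emph{holds} $(\tau_k,t_k)_{k=1}^M$ with $0\le\tau_1<\dots<\tau_M\le1$ and $t_k\in\Tb$. Its duration is $\sum_kt_k$. Given $\Sch$, the sampler draws $Z_0\sim\pi_0$ and $Z_k\sim P^{\tau_k}_{t_k}(Z_{k-1},\cdot)$, and outputs $Z_M$. With $\tau_0=0$ and $\tau_{M+1}=1$, its weight is
\[
w=\prod_{k=0}^{M}\frac{p_{\tau_{k+1}}(Z_k)}{p_{\tau_k}(Z_k)} .
\]
Computed with unnormalized densities, this product is the annealed importance sampling estimate of the ratio of normalizing constants. So $w$ is that estimate divided by its true value.

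\begin{example}[Tempering]
If $p_\tau\propto p_0e^{-\tau U}$, then $f_\tau=\pi_\tau(U)-U$. In this case $\Gc$ depends only on the equilibrium autocovariance of the energy $U$.
\end{example}

\section{Analysis of the Exact Dynamics}\label{sec:exact}
\subsection{Warmup: Reversible chains}
Let $P=P_1^\tau$ be reversible. For $x\in[-1,1)$ we have $t^{-1}\sum_{0\le u,u'<t}x^{|u-u'|}\le2/(1-x)$. The spectral theorem therefore gives
\[
\sigma_\tau^2\le2\sup_g\frac{\langle f_\tau,g\rangle_\tau^2}{\langle g,(I-P)g\rangle_\tau}.
\]
The supremum is the squared speed in the action of \citet{He}, so $\Gc$ is at most twice that action.

For non-reversible dynamics this supremum is the wrong quantity, because it sees only the symmetric part of the dynamics. For the generator of \eqref{eq:uld} it is infinite, since the Dirichlet form vanishes on functions of $x$. The symmetric part of a \emph{long} run $P^\tau_t$ does see the transport. We therefore combine runs of all lengths.

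\subsection{General dynamics}
For $T\ge2$ let $J=\lfloor\log_2T\rfloor$. Let $\Sch_T$ be the Poisson point process on $[0,1]\times\Tb$ with intensity $\dd\tau\,\nu(\dd t)$, where
\begin{equation}\label{eq:nu}
\nu=\frac{T}{J+1}\Big(2\,\mathrm{Unif}[0,1)+\sum_{j=0}^{J-1}2^{-j}\delta_{2^j}\Big).
\end{equation}
Its mean duration is at most $T$, and its mean number of holds is at most $2T$.

\begin{theorem}[Green--Kubo bound]\label{thm:main}
Under Assumptions~\ref{ass:path} and~\ref{ass:dyn}, the sampler with schedule $\Sch_T$ satisfies
\[
\E\,\Hel^2\big(\law(Z_M\mid\Sch_T),\pi_1\big)\le\E(\sqrt w-1)^2\le\frac{(5+\log_2T)^2}{4}\,\frac{\Gc}{T}.
\]
Moreover, $\E|w-1|\le(5+\log_2T)\sqrt{\Gc/T}$.
\end{theorem}
The first inequality shows that a typical realization of the schedule is good. The bound does not rely on averaging the output over schedules.

The theorem follows from a more flexible estimate, which also transfers path costs from equilibrium to the annealing run. Define
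\[
A_t^\tau=\frac1t\int_{[0,t)}P^\tau_u\,\dd u,\qquad e_\tau(t)=\|A^\tau_tf_\tau\|_\tau .
\]
Let $F^{\tau,t}\ge0$ be a jointly measurable functional of the trajectory during a hold $(\tau,t)$. Let $F$ be its sum over all holds of the sampler.

\begin{prop}\label{prop:master}
Let Assumptions~\ref{ass:path} and~\ref{ass:dyn} hold. Let the schedule be Poisson with intensity $\dd\tau\,\nu(\dd t)$, where $\nu=c_{-1}\mathrm{Unif}[0,1)+\sum_{j=0}^{J-1}c_j\delta_{2^j}$ for any $J\ge1$ and any $c_j>0$. Set
\[
B=\int_0^1\Big(\frac{\|f_\tau\|_\tau^2}{c_{-1}}+\sum_{j=0}^{J-1}\frac{e_\tau(2^j)^2}{4c_j}\Big)\dd\tau,\quad
R=\int_0^1e_\tau(2^J)\,\dd\tau,\quad
\bar F=\iint\E_{\pi_\tau}[F^{\tau,t}]\,\nu(\dd t)\,\dd\tau,
\]
where $\E_{\pi_\tau}$ refers to the stationary process. Then
\[
\big(2-2\,\E[e^{-F}\sqrt w]\big)^{1/2}\le\sqrt B+R+2\sqrt{\bar F}.
\]
\end{prop}

\begin{remark}
Suppose that $\|f_\tau\|_\tau\le\alpha_{-1}$ and $e_\tau(2^j)\le2^{-j/2}\alpha_j$ for all $\tau$, with $\sum_j\alpha_j<\infty$. This is a uniform version of the condition of \citet{MW}. Rates $c_j\propto2^{-j}\alpha_j$ and a large $J$ then give $\E(\sqrt w-1)^2\lesssim(\sum_j\alpha_j)^2/T$, with no logarithm.
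\end{remark}

\subsection{Lower bounds}
In general, neither the logarithm nor the heavy tail can be dispensed with.

\begin{theorem}[Optimality]\label{thm:lower}
Let $T\ge2$ and $G>0$, and fix the law of a schedule with mean duration at most $T$. For either time set, there are a path of Gaussian measures and dynamics satisfying Assumptions~\ref{ass:path} and~\ref{ass:dyn} such that $\sigma^2_\tau\le G$ for all $\tau$ and
\[
\TV(\law(Z_M),\pi_1)\ge\tfrac1{200}\min\big\{1,\ \log_2T\,\sqrt{G/T}\big\}.
\]
If almost surely all $t_k\le H$ for some $H\ge1$, there is also such an instance with
\[
\TV(\law(Z_M),\pi_1)\ge\tfrac1{200}\min\big\{1,\ \sqrt G\,(HT)^{-1/4}\big\}.
\]
\end{theorem}

Deterministic schedules do worse still, already for strongly convex potentials.

\begin{prop}[Resonance]\label{prop:det}
There are universal $c,T_0>0$ with the following property. Let $T\ge T_0$, let $0<\gamma\le1/T$, and let $t\mapsto\tau(t)$ be a deterministic non-decreasing map from $[0,T]$ to $[0,1]$. Then there is a path $\Psi_\tau(x)=\frac{\omega^2}{2}(x-m_\tau)^2$ on $\R$, with $\omega^2\in[1,5]$ and $\Gc\le24$, such that \eqref{eq:uld} run with $\tau=\tau(t)$ and friction $\gamma$ from $\pi_0$ satisfies $\TV\big(\law(X_T),\Nc(m_1,\omega^{-2})\big)\ge c$.
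\end{prop}
On the same instance, $\Sch_T$ has error $\mathcal{O}(\log T/\sqrt T)$.

\subsection{Underdamped Langevin dynamics}
\begin{assumption}[Potential]\label{ass:pot}
The measures $\pi_\tau\propto e^{-\Psi_\tau(x)-|v|^2/2}$ on $\R^{2d}$ satisfy Assumption~\ref{ass:path}. Each $\Psi_\tau$ is smooth and bounded below, and $\gamma_\tau>0$ is measurable in $\tau$.
\end{assumption}
Under this assumption \eqref{eq:uld} does not explode and preserves $\pi_\tau$. Its stationary time reversal is the same process with $v$ negated. In the next theorem and in Section~\ref{sec:disc} we count time in units of $1/\gamma_\tau$. That is, $P^\tau_t$ runs \eqref{eq:uld} for the physical time $t/\gamma_\tau$.

\begin{theorem}[Green--Kubo action of \eqref{eq:uld}]\label{thm:uld}
Let Assumption~\ref{ass:pot} hold.
\begin{enumerate}
\item Let $b_\tau\in C^1(\R^d;\R^d)$ solve the continuity equation $f_\tau=b_\tau\cdot\nabla\Psi_\tau-\nabla\cdot b_\tau$, and let $S_\tau$ be the symmetric part of $\nabla b_\tau$. Then
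\[
\Gc\le\Fc+\int_0^1\big(4\|S_\tau\|_\tau^2+50\gamma_\tau^2\|b_\tau\|_\tau^2\big)\,\dd\tau .
\]
\item Let the path be absolutely continuous in the Wasserstein space, with metric derivative $|\pi'|$ and action $\Ac=\int_0^1|\pi'|^2\dd\tau$. If $\gamma_\tau\equiv\gamma$ and $\nabla^2\Psi_\tau\succeq-KI$ with $K\ge0$, then $\Gc\le4\Fc+(4K+50\gamma^2)\Ac$.
\end{enumerate}
\end{theorem}

\section{Discrete Time Analysis}\label{sec:disc}
Let $s_\theta(\tau,x)$ be a measurable approximation of $-\nabla\Psi_\tau(x)$, and put $\epsilon_\tau=\|s_\theta(\tau,\cdot)+\nabla\Psi_\tau\|_\tau$. Fix $h\in(0,1]$ and split each hold $(\tau,t)$ of $\Sch_T$ into $\lceil t/h\rceil$ equal steps. On each step, the exponential Euler scheme solves the linear equation
\begin{equation}\label{eq:ee}
\dd\hat X=\hat V\,\dd u,\qquad\dd\hat V=\{-\gamma_\tau\hat V+s_\theta(\tau,\hat X_{\mathrm{left}})\}\,\dd u+\sqrt{2\gamma_\tau}\,\dd W\tag{EE}
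\end{equation}
exactly. Here $u$ is physical time and $\hat X_{\mathrm{left}}$ is the position at the start of the step. The expected number of steps is at most $3T/h$.

\begin{theorem}[Discretization error]\label{thm:disc}
Under Assumption~\ref{ass:pot}, the output law $\hat\mu$ of \eqref{eq:ee} started from $\mu_0$ satisfies
\[
\TV(\hat\mu,\pi_1)\lesssim\TV(\mu_0,\pi_0)+\log T\sqrt{\frac\Gc T}+\bigg(T\int_0^1\Big(\frac{\epsilon_\tau^2}{\gamma_\tau^2}+\frac{h^2\|\nabla^2\Psi_\tau\|_\tau^2}{\gamma_\tau^4}\Big)\dd\tau\bigg)^{1/2}.
\]
\end{theorem}
All norms here are taken in equilibrium. In particular, $\epsilon_\tau$ is the error that score matching minimizes, whereas \citet{NFH} measure the score error under the law of the annealed process. We need neither moment bounds along the run nor regularity of the score in $\tau$.

\begin{coroll}[Smooth non-convex paths]\label{cor:smooth}
Let Assumption~\ref{ass:pot} hold with $\Ac<\infty$, $-LI\preceq\nabla^2\Psi_\tau\preceq LI$ and $\gamma_\tau=\sqrt L$. Let $\epsilon\in(0,1)$. With exact scores and $\mu_0=\pi_0$, total variation error $\lesssim\epsilon$ is reached in $\Ot\big(\sqrt d\,(1+L\Ac+\Fc)^{3/2}\epsilon^{-4}\big)$ expected steps.
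\end{coroll}

\begin{coroll}[Arbitrary targets]\label{cor:any}
Let $\rho$ be any probability measure on $\R^d$ with second moment $M_2<\infty$. Let $\epsilon\in(0,1)$ and $r_1>0$, and set
\[
r_0=\max\{e\,r_1,\sqrt{M_2}/\epsilon\},\qquad\Lambda=\log(r_0/r_1),\qquad r_\tau=r_0e^{-\Lambda\tau}.
\]
Take $e^{-\Psi_\tau}=\rho*\Nc(0,r_\tau^2I)$, $\gamma_\tau=1/r_\tau$ and $\mu_0=\Nc(0,r_0^2I)\otimes\Nc(0,I)$. Then $\Gc\le58\,d\Lambda^2$. There are $T=\Ot(d\Lambda^2\epsilon^{-2})$ and $h$ such that, if $\int_0^1r_\tau^2\epsilon_\tau^2\,\dd\tau\le\epsilon^2/T$, the output position is within total variation $\lesssim\epsilon$ of $\rho*\Nc(0,r_1^2I)$. The expected number of steps is $\Ot(d^2\Lambda^3\epsilon^{-4})$.
\end{coroll}

For comparison, the overdamped bounds of \citet{GTC} and \citet{CAD} scale as $\epsilon^{-6}$ and assume Lipschitz scores. They hold in the stronger Kullback--Leibler divergence. \citet{NFH} obtain $\epsilon^{-2}$ under strong convexity.

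\section{Conclusion, limitations and future work}\label{sec:conclusion}
With heavy-tailed holding times, the equilibrium variance of one observable controls annealing for every Markov dynamics that preserves the path. The worst-case squared error is of order $\Gc\log^2T/T$ whenever this is below one.

\paragraph{Limitations}
Our bounds are in Hellinger and total variation distance, not in Kullback--Leibler divergence. Like the Wasserstein action, $\Gc$ is typically exponentially large when mass must cross a deep barrier. The instances of Theorem~\ref{thm:lower} are rotations rather than Langevin dynamics, and that theorem does not cover schedules that adapt to the trajectory. We do not claim that the step counts of Section~\ref{sec:disc} are optimal. On the convolution path, reverse diffusion needs only a number of steps nearly linear in $d$ \citep{Benton}.

\paragraph{Future work}
It remains open whether adaptive schedules can remove the logarithm, and for which natural paths a deterministic schedule attains the Green--Kubo bound.

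\paragraph{AI use}
This article was written by an AI system.

\appendix
\section{Proofs of the main results}
\subsection{Upper bound}
\subsubsection{Proof of Proposition~\ref{prop:master}}
\begin{proof}
\emph{Step 1: a linear equation in a fixed Hilbert space.}
Define $\hat P^\tau_tg(z)=\E_z[e^{-F^{\tau,t}}g(Z^\tau_t)]$. This kernel is dominated by $P^\tau_t$, so it is a positivity-preserving contraction of $L^2(\pi_\tau)$. Hence
\[
K^\tau_t\phi=\xi_\tau\,\hat P^\tau_t(\phi/\xi_\tau)
\]
defines a positivity-preserving contraction of $L^2(\lambda)$. Write $K_k=K^{\tau_k}_{t_k}$. The Markov property gives
\begin{equation}\label{eq:FK}
\E[e^{-F}\sqrt w\mid\Sch]=\langle\xi_0,K_1\cdots K_M\xi_1\rangle_{L^2(\lambda)} .
\end{equation}
Let $\phi_\tau\ge0$ be the expectation of $K_k^*\cdots K_1^*\xi_0$, where the product runs over the holds with level at most $\tau$. Since $\nu$ is finite, the compensation formula for the Poisson process shows that $\phi$ is Lipschitz in $L^2(\lambda)$, with
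\[
\phi_0=\xi_0,\qquad\dot\phi_\tau=-\int\big(I-(K^\tau_t)^*\big)\phi_\tau\,\nu(\dd t).
\]

\emph{Step 2: energy balance.}
Put
\[
u_\tau=\phi_\tau/\xi_\tau\ge0,\qquad a_\tau=\langle u_\tau,1\rangle_\tau=\langle\phi_\tau,\xi_\tau\rangle_{L^2(\lambda)},\qquad D_\tau=\int\langle u_\tau,(I-\hat P^\tau_t)u_\tau\rangle_\tau\,\nu(\dd t)\ge0 .
\]
Then $a_0=1$, and $a_1=\E[e^{-F}\sqrt w]$ by \eqref{eq:FK}. Step 1 yields, for almost every $\tau$,
\begin{equation}\label{eq:adot}
\frac{\dd}{\dd\tau}\|\phi_\tau\|^2_{L^2(\lambda)}=-2D_\tau,\qquad
\dot a_\tau=\frac12\langle f_\tau,u_\tau\rangle_\tau-\int\langle1-\hat P^\tau_t1,u_\tau\rangle_\tau\,\nu(\dd t).
\end{equation}
Let $\delta=\sup_\tau(1-a_\tau)\in[0,1]$. Since $\|\phi_\tau\|_{L^2(\lambda)}^2=a_\tau^2+\|u_\tau-a_\tau\|_\tau^2$, the first identity gives
\begin{equation}\label{eq:energy}
\|u_\tau-a_\tau\|_\tau^2+2\int_0^\tau D_s\,\dd s=1-a_\tau^2\le2\delta .
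\end{equation}

\emph{Step 3: the driving term.}
We drop the index $\tau$. The semigroup property gives $A_{2t}=\frac12(I+P_t)A_t$, so
\begin{equation}\label{eq:dyadic}
f=(I-A_1)f+\frac12\sum_{j=0}^{J-1}(I-P_{2^j})A_{2^j}f+A_{2^J}f .
\end{equation}
Let $Q_{-1}=A_1$, let $Q_j=P_{2^j}$ for $j\ge0$, and let $\mathcal{E}_j=\langle u,(I-Q_j)u\rangle$. Each $Q_j$ is a contraction, so $\|u-Q_j^*u\|^2\le2\mathcal{E}_j$. Therefore
\[
|\langle(I-Q_j)g,u\rangle|\le\|g\|\sqrt{2\mathcal{E}_j}\qquad\text{for all }g\in L^2(\pi).
\]
Since $u\ge0$ and $\hat P_t\le P_t$, we also have $\sum_jc_j\mathcal{E}_j\le D$. The last term of \eqref{eq:dyadic} has mean zero, so its inner product with $u$ is at most $e(2^J)\|u-a\|$ in modulus.

Now pair \eqref{eq:dyadic} with $u$ and apply the Cauchy--Schwarz inequality in $j$ and $\tau$. With \eqref{eq:energy} this gives
\[
\int_0^1|\langle f_\tau,u_\tau\rangle_\tau|\,\dd\tau\le\sqrt B\,\Big(2\int_0^1D_\tau\,\dd\tau\Big)^{1/2}+R\sqrt{2\delta}\le(\sqrt B+R)\sqrt{2\delta}.
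\]

\emph{Step 4: the cost term.}
Let $\kappa=1-\hat P_t1\ge0$, so that $\pi(\kappa)\le\E_\pi F^{\tau,t}$. The inequality $u(z)u(z')\le\frac12u(z)^2+\frac12u(z')^2$ and the invariance of $\pi$ give
\[
\langle u,\hat P_tu\rangle\le\tfrac12\pi(u^2\hat P_t1)+\tfrac12\pi(P_tu^2)=\|u\|^2-\tfrac12\pi(\kappa u^2).
\]
Hence $\langle\kappa,u\rangle^2\le\pi(\kappa)\,\pi(\kappa u^2)\le2\,\E_\pi[F^{\tau,t}]\,\langle u,(I-\hat P_t)u\rangle$. By Cauchy--Schwarz and \eqref{eq:energy}, the last term of \eqref{eq:adot} has integral over $\tau$ at most $\sqrt{\bar F}\sqrt{2\delta}$.

Integrating \eqref{eq:adot} now gives $\delta\le\frac12\big(\sqrt B+R+2\sqrt{\bar F}\big)\sqrt{2\delta}$. Since $2-2a_1\le2\delta$, the claim follows.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Induction on $k$ and invariance show that $\E[w\,g(Z_M)\mid\Sch]=\pi_1(g)$ for bounded $g$. Thus $w$ is the density of a probability measure under which $Z_M\sim\pi_1$. The data processing inequality gives the first inequality. Also $\E w=1$, so $\E(\sqrt w-1)^2=2-2\E\sqrt w$.

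The function $A^\tau_tf_\tau$ is the conditional expectation of the time average given the starting point. Hence $e_\tau(t)^2\le\sigma_\tau^2/t$ for $1\le t\le T$. For the rates in \eqref{eq:nu} we obtain $B\le(J+1)(J+2)\Gc/(4T)$ and $R^2\le2^{-J}\Gc\le2\Gc/T$. Therefore
\begin{equation}\label{eq:BR}
\sqrt B+R\le\tfrac12(J+5)\sqrt{\Gc/T}.
\end{equation}
Proposition~\ref{prop:master} with $F=0$ gives the second inequality. Finally, $\E|w-1|\le\|\sqrt w-1\|_{L^2}\|\sqrt w+1\|_{L^2}\le2\|\sqrt w-1\|_{L^2}$.
\end{proof}

\subsection{Lower bounds}
\subsubsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\emph{The instance.}
Let $\Omega\subset(0,1]$ be a finite set of frequencies, any two of which differ by a factor of at least $2$. For $\omega\in\Omega$ put
\[
C_\omega=\E\sum_k(1-\cos\omega t_k),\qquad n_\omega=\lfloor4C_\omega\rfloor+1 .
\]
Partition $[0,1]$ into $n_\omega$ intervals $I$ of equal length. We use one coordinate $z_l\in\mathbb{C}=\R^2$ for each pair $l=(\omega,I)$.

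Fix $\alpha>0$ and a piecewise constant sign $\varsigma:[0,1]\to\{\pm1\}$, both chosen below. Let $\pi_\tau$ be the Gaussian measure with identity covariance and mean $m(\tau)$, where
\[
m_l(\tau)=\alpha\sqrt\omega\,\big|I\cap[0,\tau]\big| .
\]
At level $\tau$, the dynamics rotates $z_l$ about $m_l(\tau)$ with angular velocity $\varsigma(\tau)\,\omega\,1_I(\tau)$. This preserves $\pi_\tau$.

We have $f_\tau=\sum_l\dot m_l\,\mathrm{Re}(z_l-m_l)$, and exactly one coordinate per frequency contributes. For both time sets, $|\int_{[0,t)}e^{i\omega u}\dd u|\le\min\{t,4/\omega\}$. Summing two geometric series gives
\[
\frac1t\,\E\Big(\int_{[0,t)}f_\tau(Z_u^\tau)\,\dd u\Big)^2\le\frac{\alpha^2}{t}\sum_{\omega\in\Omega}\omega\min\{t,4/\omega\}^2\le16\alpha^2 .
\]
Also $\|f_\tau\|_\tau^2\le2\alpha^2$. So $\sigma_\tau^2\le G$ whenever $\alpha^2\le G/16$.

\emph{The error.}
Given the schedule, $m(1)-Z_M$ is Gaussian with identity covariance and mean $y$, where
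\[
y_l=\alpha\sqrt\omega\int_Ie^{i\Theta_l(\tau)}\,\dd\tau,\qquad\Theta_l(\tau)=\omega\sum_{k:\ \tau_k\in I,\ \tau_k\ge\tau}\varsigma(\tau_k)\,t_k .
\]
Let $q_l=\alpha\sqrt\omega/n_\omega$, so that $|y_l|\le q_l$ and $|q|^2=\alpha^2\sum_\omega\omega/n_\omega$. Choose $\alpha$ maximal subject to $\alpha^2\le G/16$ and $|q|\le1$. Put $Y=\sum_lq_l\,\mathrm{Re}\,y_l/|q|$. Then $|Y|\le|q|$.

Draw $\varsigma$ with independent uniform signs on $N$ equal cells of $[0,1]$. As $N\to\infty$, the finitely many distinct levels $\tau_k$ lie in distinct cells with probability tending to one. On that event, averaging over the signs gives
\[
\E_\varsigma\cos\Theta_l(\tau)=\prod_{k:\ \tau_k\in I,\ \tau_k\ge\tau}\cos\omega t_k\ \ge\ 1-\sum_{k:\ \tau_k\in I}(1-\cos\omega t_k).
\]
Summing over the intervals and frequencies,
\[
\liminf_{N\to\infty}\E Y\ge\frac1{|q|}\sum_\omega\frac{\alpha^2\omega}{n_\omega^2}\,(n_\omega-C_\omega)\ge\frac34|q| .
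\]
So we can fix a deterministic $\varsigma$ with $\E Y\ge|q|/2$.

The function $g(z)=\sin\big(\sum_lq_l\,\mathrm{Re}(m_l(1)-z_l)/|q|\big)$ has $\pi_1(g)=0$, whereas
\[
\E g(Z_M)=e^{-1/2}\,\E\sin Y\ge e^{-1/2}\big(|q|/2-|q|^3/6\big)\ge|q|/5 .
\]
Since $|g|\le1$, we conclude that
\begin{equation}\label{eq:low}
\TV(\law(Z_M),\pi_1)\ge\frac{|q|}{10}=\frac1{10}\min\bigg\{1,\ \Big(\frac G{16}\sum_{\omega\in\Omega}\frac\omega{n_\omega}\Big)^{1/2}\bigg\}.
\end{equation}

\emph{The frequencies.}
Take $\Omega=\{2^{-j}:0\le j\le J\}$ with $J=\lfloor\log_2T\rfloor$. For every $t>0$, splitting the sum at $2^j=t/2$ gives
\[
\sum_{j\ge0}2^j\big(1-\cos(2^{-j}t)\big)\le\sum_{j\ge0}2^j\min\{2,\ 4^{-j}t^2/2\}\le4t .
\]
Hence $\sum_\omega C_\omega/\omega\le4T$, and so $\sum_\omega n_\omega/\omega\le2T+16T$. By Cauchy--Schwarz, $\sum_\omega\omega/n_\omega\ge(J+1)^2/(18T)$. The first claim follows from \eqref{eq:low}.

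If all $t_k\le H$, take the single frequency $\omega=(HT)^{-1/2}$. Then $C_\omega\le\omega^2HT/2=1/2$, so $n_\omega\le3$. The second claim follows from \eqref{eq:low}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:det}}
\begin{proof}
For $\beta\in[1,2]$ let $\omega^2=\beta^2+\gamma^2/4$. The solution of $k''+\gamma k'+\omega^2k=0$ with $k(0)=1$ and $k'(0)=0$ is
\[
k(s)=e^{-\gamma s/2}\Big(\cos\beta s+\frac{\gamma}{2\beta}\sin\beta s\Big).
\]
Let $s(\tau)\in[0,T]$ be the time that the schedule spends above level $\tau$. The equation is linear, so $X_T$ is Gaussian with variance $\omega^{-2}$, and superposition gives
\[
m_1-\E X_T=\int_0^1k(s(\tau))\,\dot m_\tau\,\dd\tau .
\]
Choose $\dot m_\tau=\operatorname{sign}k(s(\tau))$.

The function $s\mapsto\int_1^2|\cos\beta s|\,\dd\beta$ is continuous and positive on $[0,\infty)$ and has a positive limit at infinity. So it is bounded below by some $c_0\in(0,1]$. For $s\le T$ we have $|k(s)|\ge e^{-1/2}(|\cos\beta s|-\gamma/2)$. If $T\ge T_0:=2/c_0$, averaging over $\beta$ yields a value of $\beta$ with $m_1-\E X_T\ge c_0/4$. Since $\omega\ge1$, the total variation distance is at least a universal constant.

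Finally, $\|f_\tau\|_\tau^2\le\omega^2\le5$. Lemma~\ref{lem:var} below, with $b=\dot m_\tau$ and $S=0$, gives $\sigma_\tau^2\le(2+\sqrt8)^2\le24$ in physical time.
\end{proof}

\subsection{Underdamped Langevin dynamics}
\begin{lemma}\label{lem:var}
Fix $\tau$ and drop it from the notation. Let $b\in C^1(\R^d;\R^d)$, let $S$ be the symmetric part of $\nabla b$, and let $f=b\cdot\nabla\Psi-\nabla\cdot b$. Suppose that $b,S,f\in L^2(\pi)$. In physical time, the stationary solution of \eqref{eq:uld} satisfies
\[
\Big\|\int_0^tf(X_u)\,\dd u\Big\|_{L^2}\le\big(2+\sqrt{8\gamma t}\big)\|b\|+\sqrt{2t/\gamma}\;\|S\| .
\]
\end{lemma}
\begin{proof}
The generator is $\mathcal{T}+\gamma\mathcal{U}$, where $\mathcal{T}=v\cdot\nabla_x-\nabla\Psi\cdot\nabla_v$ and $\mathcal{U}=\Delta_v-v\cdot\nabla_v$. The time-reversed process has generator $-\mathcal{T}+\gamma\mathcal{U}$.

Let $\psi$ be a polynomial in $v$ with coefficients in $C_c^\infty(\R^d)$. Add It\^o's formulas for $\psi$ along the forward and the reversed process on $[0,t]$. The boundary terms and the terms in $\mathcal{T}$ cancel. Thus $-2\gamma\int_0^t\mathcal{U}\psi(Z_u)\dd u$ is a sum of two stochastic integrals, each with second moment $2\gamma t\|\nabla_v\psi\|^2$. Therefore
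\begin{equation}\label{eq:LZ}
\Big\|\gamma\int_0^t\mathcal{U}\psi(Z_u)\,\dd u\Big\|_{L^2}\le\sqrt{2\gamma t}\,\|\nabla_v\psi\| .
\end{equation}
By density, \eqref{eq:LZ} extends to coefficients in $L^2(\pi)$.

Let $g=b\cdot v$ and $\chi=v^\top Sv-\operatorname{tr}S$. Then $\mathcal{U}g=-g$ and $\mathcal{U}\chi=-2\chi$. Moreover, $\|g\|=\|\nabla_vg\|=\|b\|$ and $\|\nabla_v\chi\|=2\|S\|$. Since $\mathcal{T}g=\chi-f$, It\^o's formula gives
\[
\int_0^tf\,\dd u=g(Z_0)-g(Z_t)+\int_0^t\chi\,\dd u-\gamma\int_0^tg\,\dd u+\sqrt{2\gamma}\int_0^tb\cdot\dd W_u .
\]
The boundary terms have norm at most $2\|b\|$. By \eqref{eq:LZ}, the two time integrals on the right have norms at most $\sqrt{2t/\gamma}\,\|S\|$ and $\sqrt{2\gamma t}\,\|b\|$. The stochastic integral has norm $\sqrt{2\gamma t}\,\|b\|$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:uld}}
\begin{proof}
In units of $1/\gamma$ and for $t\ge1$, Lemma~\ref{lem:var} gives
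\begin{equation}\label{eq:sig}
\frac1t\,\E\Big(\int_0^tf\,\dd u\Big)^2\le\big((2+\sqrt8)\gamma\|b\|+\sqrt2\,\|S\|\big)^2\le50\gamma^2\|b\|^2+4\|S\|^2 .
\end{equation}
This proves the first part.

For the second part, the continuity equation \citep[Theorem 8.3.1]{AGS} shows that, for almost every $\tau$,
\[
\langle f,\varphi\rangle\le|\pi'|\,\|\nabla\varphi\|\qquad\text{for all }\varphi\in C_c^\infty(\R^d).
\]
The operator $\mathcal{H}=-\Delta+\nabla\Psi\cdot\nabla$ is essentially self-adjoint on $C_c^\infty(\R^d)$ \citep[Corollary 3.2.2]{BGL}, so this inequality extends to its domain. For $\varphi_\eta=(\eta+\mathcal{H})^{-1}f$ with $\eta>0$ we obtain
\[
\eta\|\varphi_\eta\|^2+\|\nabla\varphi_\eta\|^2=\langle f,\varphi_\eta\rangle\le|\pi'|\,\|\nabla\varphi_\eta\| .
\]
Hence $\|\nabla\varphi_\eta\|\le|\pi'|$, and $\mathcal{H}\varphi_\eta=f-\eta\varphi_\eta\to f$ in $L^2$ as $\eta\to0$. By the core property, there are $\varphi_n\in C_c^\infty$ with $\mathcal{H}\varphi_n\to f$ and $\limsup_n\|\nabla\varphi_n\|\le|\pi'|$.

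Bochner's formula gives $\|\nabla^2\varphi_n\|^2\le\|\mathcal{H}\varphi_n\|^2+K\|\nabla\varphi_n\|^2$. Apply \eqref{eq:sig} with $b=\nabla\varphi_n$ and with $\mathcal{H}\varphi_n$ in place of $f$, and let $n\to\infty$. This gives $\sigma_\tau^2\le4\|f_\tau\|_\tau^2+(4K+50\gamma^2)|\pi'|^2$. Integrate over $\tau$.
\end{proof}

\subsection{Discretization}
\subsubsection{Proof of Theorem~\ref{thm:disc}}
\begin{proof}
By data processing we may assume $\mu_0=\pi_0$. Let $\Pb$ and $\hat\Pb$ be the joint laws of schedule and trajectory for \eqref{eq:uld} and \eqref{eq:ee}. During a hold at level $\tau$, their drifts differ by $\Delta_u=s_\theta(\tau,X_{\mathrm{left}})+\nabla\Psi_\tau(X_u)$. Let $F^{\tau,t}$ be the integral of $|\Delta_u|^2/(4\gamma_\tau)$ over the hold, in physical time.

In equilibrium, $\frac{\dd}{\dd u}\nabla\Psi_\tau(X_u)=\nabla^2\Psi_\tau(X_u)V_u$ has second moment $\|\nabla^2\Psi_\tau\|_\tau^2$. Each step has physical length at most $h/\gamma_\tau$. So $\E_{\pi_\tau}|\Delta_u|^2\le2\epsilon_\tau^2+2h^2\gamma_\tau^{-2}\|\nabla^2\Psi_\tau\|_\tau^2$, and
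\[
\bar F\le\frac T2\int_0^1\Big(\frac{\epsilon_\tau^2}{\gamma_\tau^2}+\frac{h^2\|\nabla^2\Psi_\tau\|_\tau^2}{\gamma_\tau^4}\Big)\dd\tau .
\]

Let $\zeta=\sqrt B+R+2\sqrt{\bar F}$. Since $\E w=1$, we have
\[
\E[e^{-F}\sqrt w]\le(\E e^{-F})^{1/2}\le1-\tfrac12\E[1-e^{-F}].
\]
Proposition~\ref{prop:master} therefore gives $\E[1-e^{-F}]\le\zeta^2$. Consequently $m:=\E\min\{1,F\}\le2\zeta^2$.

Let $\vartheta$ be the first time at which the accumulated cost reaches $1$. Let $\Pb'$ be the Girsanov transform of $\Pb$ that adds the drift $\Delta$ up to time $\vartheta$. Novikov's condition holds because the stopped cost is bounded. The relative entropy of $\Pb$ with respect to $\Pb'$ equals $m$, so $\TV(\Pb,\Pb')\le\sqrt{m/2}$.

The laws $\Pb'$ and $\hat\Pb$ agree up to time $\vartheta$, because \eqref{eq:ee} has a unique solution. Hence
\[
\TV(\Pb',\hat\Pb)\le\Pb'(F\ge1)\le m+\sqrt{m/2}.
\]
Since $m\le1$, it follows that $\TV(\Pb,\hat\Pb)\lesssim\zeta$. Theorem~\ref{thm:main} and \eqref{eq:BR} complete the proof.
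\end{proof}

\subsubsection{Proof of Corollary~\ref{cor:smooth}}
\begin{proof}
Theorem~\ref{thm:uld} with $K=\gamma^2=L$ gives $\Gc\le4\Fc+54L\Ac$. Also $\gamma^{-4}\|\nabla^2\Psi_\tau\|_\tau^2\le d$. In Theorem~\ref{thm:disc}, take $T=\Ot((1+L\Ac+\Fc)\epsilon^{-2})$ and $h=\epsilon/\sqrt{dT}$. The expected number of steps is at most $3T^{3/2}\sqrt d/\epsilon$.
\end{proof}

\section{Proof of Corollary~\ref{cor:any}: The convolutional path}
\begin{proof}
Each $\Psi_\tau$ is smooth and bounded below. Write $X=X_*+r_\tau N$ with independent $X_*\sim\rho$ and $N\sim\Nc(0,I)$. Differentiating the Gaussian kernel gives
\[
f_\tau(X)=-\Lambda\,\E\big[|N|^2-d\mid X\big],\qquad r_\tau\nabla\Psi_\tau(X)=\E[N\mid X].
\]
Thus $\|f_\tau\|_\tau^2\le2d\Lambda^2$ and $r_\tau^2\|\nabla\Psi_\tau\|_\tau^2\le d$. The density is positive and smooth in $\tau$, so Assumption~\ref{ass:pot} holds.

By the heat equation, $b_\tau=-\Lambda r_\tau^2\nabla\Psi_\tau$ solves the continuity equation. It satisfies $\gamma_\tau^2\|b_\tau\|_\tau^2\le d\Lambda^2$ and $S_\tau=-\Lambda r_\tau^2\nabla^2\Psi_\tau$.

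Let $\mathcal{I}(s)\le d/s$ denote $\|\nabla\Psi_\tau\|^2_\tau$ as a function of $s=r_\tau^2$. Along the heat flow, $\mathcal{I}'(s)=-\|\nabla^2\Psi_\tau\|_\tau^2$ \citep{Villani}. As in the analysis of \citet{Benton}, an integration by parts bounds the Hessian on average. Since $\Lambda\ge1$,
\[
\int_0^1r_\tau^4\|\nabla^2\Psi_\tau\|_\tau^2\,\dd\tau=-\frac1{2\Lambda}\int_{r_1^2}^{r_0^2}s\,\mathcal{I}'(s)\,\dd s\le\frac{d+2d\Lambda}{2\Lambda}\le\frac32d .
\]
Theorem~\ref{thm:uld} now gives $\Gc\le(2+6+50)\,d\Lambda^2$.

By convexity of relative entropy and Pinsker's inequality, $\TV(\mu_0,\pi_0)\le\sqrt{M_2}/(2r_0)\le\epsilon/2$. Choose $T=\Ot(d\Lambda^2\epsilon^{-2})$ with $58\,d\Lambda^2\log^2T\le\epsilon^2T$, and take $h=\epsilon/\sqrt{dT}$. Every term in Theorem~\ref{thm:disc} is then $\lesssim\epsilon$. The expected number of steps is at most $3T/h=\Ot(d^2\Lambda^3\epsilon^{-4})$.
\end{proof}

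\begin{thebibliography}{99}\small
\bibitem[Ambrosio et al.(2005)]{AGS} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.
\bibitem[arXiv:2612.40430(2026)]{Dense} Densely annealed importance sampling: asymptotic normality, adaptive schedules and parallel-in-time implementation. arXiv:2612.40430.
\bibitem[Avron et al.(2012)]{AFGG} J.~Avron, M.~Fraas, G.~M.~Graf, P.~Grech. Adiabatic theorems for generators of contracting evolutions. \emph{Comm. Math. Phys.} 314, 2012.
\bibitem[Bakry et al.(2014)]{BGL} D.~Bakry, I.~Gentil, M.~Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\bibitem[Benton et al.(2024)]{Benton} J.~Benton, V.~De Bortoli, A.~Doucet, G.~Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. \emph{ICLR}, 2024.
\bibitem[Boixo et al.(2009)]{BKS} S.~Boixo, E.~Knill, R.~Somma. Eigenpath traversal by phase randomization. \emph{Quantum Inf. Comput.} 9, 2009.
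\bibitem[Bou-Rabee and Sanz-Serna(2017)]{BSS} N.~Bou-Rabee, J.~M.~Sanz-Serna. Randomized Hamiltonian Monte Carlo. \emph{Ann. Appl. Probab.} 27, 2017.
\bibitem[Cordero-Encinar et al.(2025)]{CAD} P.~Cordero-Encinar, O.~D.~Akyildiz, A.~Duncan. Non-asymptotic analysis of diffusion annealed Langevin Monte Carlo for generative modelling. Preprint, 2025.
\bibitem[Cunningham and Roland(2024)]{CR} J.~Cunningham, J.~Roland. Eigenpath traversal by Poisson-distributed phase randomisation. \emph{TQC}, 2024.
\bibitem[Guo et al.(2025)]{GTC} W.~Guo, M.~Tao, Y.~Chen. Provable benefit of annealed Langevin Monte Carlo for non-log-concave sampling. \emph{ICLR}, 2025.
\bibitem[Guo et al.(2026)]{GTC2} W.~Guo, M.~Tao, Y.~Chen. Complexity analysis of normalizing constant estimation: from Jarzynski equality to annealed importance sampling and beyond. 2026.
\bibitem[He et al.(2026)]{He} Y.~He, T.~Jiang, Z.~Lei, S.~Wang, C.~Zhang. Understanding simulated annealing: from weak Poincar\'e inequalities to a discrete optimal transport framework. arXiv:2605.05877.
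\bibitem[Huang et al.(2025)]{HMRW} B.~Huang, S.~Mohanty, A.~Rajaraman, D.~X.~Wu. Weak Poincar\'e inequalities, simulated annealing, and sampling from spherical spin glasses. \emph{STOC}, 2025.
\bibitem[Lyons and Zheng(1988)]{LZ} T.~Lyons, W.~Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque} 157--158, 1988.
\bibitem[Maxwell and Woodroofe(2000)]{MW} M.~Maxwell, M.~Woodroofe. Central limit theorems for additive functionals of Markov chains. \emph{Ann. Probab.} 28, 2000.
\bibitem[Nagler et al.(2026)]{NFH} L.~Nagler, A.~Falk, A.~Habring. Annealed underdamped Langevin dynamics. arXiv:2609.32446.
\bibitem[Neal(2001)]{Neal} R.~Neal. Annealed importance sampling. \emph{Stat. Comput.} 11, 2001.
\bibitem[Peligrad and Utev(2005)]{PU} M.~Peligrad, S.~Utev. A new maximal inequality and invariance principle for stationary sequences. \emph{Ann. Probab.} 33, 2005.
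\bibitem[Sivak and Crooks(2012)]{SC} D.~Sivak, G.~Crooks. Thermodynamic metrics and optimal paths. \emph{Phys. Rev. Lett.} 108, 2012.
\bibitem[Somma et al.(2008)]{SBBK} R.~Somma, S.~Boixo, H.~Barnum, E.~Knill. Quantum simulations of classical annealing processes. \emph{Phys. Rev. Lett.} 101, 2008.
\bibitem[Villani(2000)]{Villani} C.~Villani. A short proof of the ``concavity of entropy power''. \emph{IEEE Trans. Inform. Theory} 46, 2000.
\bibitem[Ye et al.(2026)]{YWZ} X.~Ye, Y.~Wang, Z.~Zhang. Asymptotic variance and quantitative central limit theorem for underdamped Langevin dynamics on Riemannian manifolds. arXiv:2611.40263.
\end{thebibliography}

\end{document}
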